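# The Benefit of Learning-to-Learn Is the Benefit of a Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of multitask learning usually assume a shared low-dimensional representation and deduce a benefit. We prove a converse. Let the input distribution be invariant under rotations of $\mathbb R^d$, and let binary tasks be drawn from an arbitrary environment. Whatever an orthogonally equivariant method extracts from $T$ tasks with $n$ examples each can be replaced by one subspace of dimension $O(nT/d)$. The replacement costs arbitrarily little in risk and in relative sample size, and it works for all sample sizes of the new task at once. For the logarithmic loss with noisy labels it costs a factor arbitrarily close to one in regret. In the other direction, under a mild continuity condition, the benefit of any subspace of dimension $nT/d$, up to a logarithm, can be attained. This determines the phase diagram of equivariant learning-to-learn for general environments. The proof rests on a mixing inequality which holds in every representation of the rotation group.

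## 1. Introduction

In multitask learning (MTL) several problems are solved together. In learning-to-learn (LTL) the data of earlier problems are used to solve a new one. In both settings we want to know when this is better than independent task learning (ITL), and what is carried from one task to the next.

Maurer, Pontil and Romera-Paredes (2016) gave a rigorous answer in an example. They considered half-spaces on the sphere in $\mathbb R^d$ whose normals lie in an unknown subspace of dimension $K$. They showed that learning the subspace beats every orthogonally equivariant method of learning the half-spaces independently, provided that $K\ll n\ll d$ and $T\gg K^2d$. An equivariant method is one with no preferred coordinate system.

In that example the subspace is an assumption. Tasks could instead share a deep nonlinear feature, a metric of full rank, or a large dictionary. A flexible method might profit from such structure in ways that no small subspace can imitate.

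We show that, for isotropic inputs, this does not happen. In every environment, the advantage of equivariant LTL over the best equivariant ITL is the advantage of knowing a subspace of dimension about $nT/d$.

### 1.1 Previous Work

The model of an environment of tasks is due to Baxter (2000), who also studied LTL through mutual information (Baxter, 1997). Bounds for shared representations have since been sharpened under diversity conditions (Du et al., 2021; Tripuraneni et al., 2020) and for very small samples per task (Aliakbarpour et al., 2024). Cai et al. (2026) give sharp rates for estimating a shared subspace. All these works start from a postulated form of sharing.

Equivariance has been used to prove single-task lower bounds for linear targets (Ng, 2004; Maurer and Pontil, 2008), for particular targets suited to convolutional networks (Li et al., 2021; Wang and Wu, 2023), and for noisy gradient descent (Abbe and Boix-Adserà, 2022). We take from this literature the device of rotating the problem at random.

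The closest mathematical antecedent is the work of Ellis et al. (2024) on mixing in compact Lie groups, which we discuss in Section 2.3.

### 1.2 Our Contributions

First, we show that a subspace can replace the training tasks, with no assumption on the environment (Theorems 1 and 2). Its dimension has the right order in $n$, $T$ and $d$, up to a logarithm (Theorem 3).

Second, we draw consequences for subspace learning. If the new task has $o(d)$ examples, a frozen linear representation matches every equivariant method, including fine-tuned deep networks (Theorem 4). For symmetric environments with $K$ shared features, there is no benefit below $nT\asymp Kd$, and the full benefit is available a logarithmic factor above (Theorems 3 and 5).

Third, we prove the mixing inequality behind these results (Theorem 8). It remains informative up to an entropy of order $d^2$, the order of the dimension of the group.

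### 1.3 Organization

Section 2 contains the setting and the main results. Section 3 specializes them to subspaces and half-spaces. Section 4 contains the proofs, and Section 5 discusses limitations.

## 2. Equivariant Learning-to-learn

Let $d\ge4$. The group $G=SO(d)$ acts measurably on a standard Borel input space $\mathcal X$ and preserves a probability measure $\sigma$. The main example is the uniform measure on the sphere. Inputs may also be Gaussian vectors, matrices, or sequences of dependent vectors with a rotation invariant joint law.

Put $\mathcal Z=\mathcal X\times\{-1,1\}$ and $V(x,y)=(Vx,y)$. A *task* is a probability measure $\mu$ on $\mathcal Z$ with input marginal $\sigma$. We write $f_\mu(x)=\mathbb E_\mu[Y\mid X=x]$. An *environment* is any probability measure $\eta$ on tasks. The multisample $\bar{\mathbf Z}$ consists of $n\ge 1$ independent examples from each of $T\ge1$ tasks drawn independently from $\eta$.

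An *algorithm* $a$, possibly randomized, maps a sample $\mathbf z\in\mathcal Z^m$ to a predictor $a_{\mathbf z}$. For a measurable loss $\ell:\mathbb R\times\{-1,1\}\to[0,1]$, its risk is
$$\mathbb E_{\mu\sim\eta}\,\mathbb E_{\mathbf Z\sim\mu^m}\,\mathbb E_{(X,Y)\sim\mu}\ \ell(a_{\mathbf Z}(X),Y).$$
A *meta-algorithm* also receives $\bar{\mathbf Z}$, and its risk is averaged over $\bar{\mathbf Z}$ as well.

For a subspace $M\subseteq\mathbb R^d$, let $P_M$ be the orthogonal projection onto $M$, and let $G_M$ be the group of rotations fixing $M$ pointwise.

**Definition.** An algorithm is *$M$-equivariant* if $a_{U\mathbf z}(Ux)$ has the same law as $a_{\mathbf z}(x)$ for every $U\in G_M$. A meta-algorithm is *equivariant* if the law of its prediction is unchanged when one rotation in $G$ is applied to all inputs, old and new.

An $M$-equivariant algorithm may use the coordinates in $M$ in any way, but it treats all other directions alike. Equivariant meta-algorithms include multitask subspace learning and trace norm regularization, with ties broken symmetrically. They also include networks with a dense, Gaussian-initialized first layer, trained and fine-tuned by stochastic gradient descent (Ng, 2004; Li et al., 2021).

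We compare two learning curves:

- $\mathcal E_{n,T}(m)$ is the infimum of the risk over equivariant meta-algorithms.
- $\mathcal E_M(m)$ is the infimum of the risk over $M$-equivariant algorithms. These see no training tasks.

Thus $\mathcal E_{\{0\}}$ describes the best equivariant ITL, and $\mathcal E_{\mathbb R^d}$ describes an oracle who knows the environment. The benefit of LTL is $\mathcal E_{\{0\}}-\mathcal E_{n,T}$. In both infima the method may be tailored to $\eta$, so rotation invariant prior knowledge is free on both sides.

MTL is a special case. If $T+1$ tasks are drawn from $\eta$, the optimal expected task-averaged risk of an equivariant method is $\mathcal E_{n,T}(n)$, because each task can be regarded as the new one.

Below, $C$ and $c$ are positive universal constants which may change from line to line, and $\epsilon\in(0,1]$.

### 2.1 Bounding the Risk from Below

**Theorem 1.** *For every environment and all $n,T,\epsilon$, there is a subspace $M$ with*
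$$\dim M\le \frac{C\,nT}{\epsilon^9 d}$$
*such that, for every loss with values in $[0,1]$ and every $m\ge0$,*
$$\mathcal E_{n,T}(m)\ \ge\ \mathcal E_M\big(\lfloor(1+\epsilon)m\rfloor\big)-\epsilon .$$

Remarks:

1. The tasks need not be smooth, noisy, or close to functions of few variables.
2. One subspace serves all $m$. In particular, the new task may have enough data to discover many directions of its own.
3. The span of the training inputs, which a representer theorem would offer, is all of $\mathbb R^d$ once $nT\ge d$. Theorem 1 is informative until $nT$ is of order $d^2$.

An additive error is too coarse when the excess risk is small, so we also give a multiplicative bound. Let the method output probabilities $q_i(y\mid x)$ after seeing $i-1$ examples of the new task. Its *regret* is
$$\mathbb E\sum_{i=1}^m\ln\frac{\mu(Y_i\mid X_i)}{q_i(Y_i\mid X_i)}.$$
Let $\mathcal R_{n,T}(m)$ and $\mathcal R_M(m)$ be the corresponding infima.

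**Theorem 2.** *Suppose that in every task both labels have conditional probability at least $\alpha>0$. Then there is a subspace $M$ with $\dim M\le CnT/((\alpha\epsilon)^3d)$ such that, for every $m$,*
$$\mathcal R_{n,T}(m)\ \ge\ (1-\epsilon)\,\mathcal R_M(m).$$

### 2.2 Bounding the Risk from Above

For the other direction we assume that, for some $L\ge1$ and $\eta$-almost every task,
$$\|f_\mu-f_\mu\circ V^{-1}\|_{L^1(\sigma)}\le L\,\|V-I\|\qquad\text{for all }V\in G. \tag{1}$$
Here $\|\cdot\|$ on matrices is the operator norm. Noiseless half-spaces on the sphere satisfy (1) with $L=1$. Only $\ln L$ enters the bound.

**Theorem 3.** *Assume (1). Let $M$ be any subspace and put $\Psi=C\,d\,\dim M\,\ln(2LnT)$. Then*
$$\mathcal E_{n,T}(n)\le\mathcal E_M\big(\lfloor(1-\epsilon)n\rfloor\big)+\sqrt{\frac{\Psi}{\epsilon nT}},
\qquad
\mathcal R_{n,T}(n)\le\mathcal R_M(n)+\frac{\Psi}{T}.$$

Write $\mathcal E^{(K)}=\inf_{\dim M\le K}\mathcal E_M$. For every environment satisfying (1), Theorems 1 and 3 give
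$$\mathcal E^{(K_+)}\big(\lfloor(1+\epsilon)n\rfloor\big)-\epsilon
\ \le\ \mathcal E_{n,T}(n)\ \le\
\mathcal E^{(K_-)}\big(\lfloor(1-\epsilon)n\rfloor\big)+\epsilon, \tag{2}$$
where
$$K_+=\frac{C}{\epsilon^9}\cdot\frac{nT}{d},\qquad K_-=\frac{c\,\epsilon^3}{\ln(2LnT)}\cdot\frac{nT}{d}.$$
The outer terms of (2) concern a single task. The number of tasks enters only through the dimension of the subspace.

### 2.3 Comparison to Previous Bounds

The bounds of Maurer et al. (2016) and their successors compare a method with the best member of a chosen class of representations. They leave open whether a different kind of sharing would do better. Minimax lower bounds exhibit hard environments within such a class. Theorems 1 and 2 hold for each environment and against all equivariant methods.

Packing arguments, such as that of Li et al. (2021), bound the sample size needed for a given target up to constant factors. They do not compare two learning curves to within $1+\epsilon$. Counting information is also insufficient. The training data contain at most $nT$ nats about the orientation of the environment, but these might be spread over all $d$ directions. We must show that information spread in this way is of almost no use to any new task.

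Ellis et al. (2024, Theorem 2.1) show that convolution with the uniform measure on a symmetric subset of $SO(d)$ of measure $e^{-D}$ has nontrivial eigenvalues $O(\sqrt{D/d})$, provided $D\le cd$. This corresponds to $nT\ll d$, where nothing is learned. For larger $D$ the conclusion fails, because a direction can be learned. Theorem 8 shows that information concentrated on subspaces is the only obstruction, up to $D\asymp d^2$. It resembles the lemma of Chang (2002) for abelian groups.

## 3. Multi-task Subspace Learning

In this section $\sigma$ is the uniform measure on the sphere. Let $\mathcal E^{\rm fr}_M(m)$ be the least risk of an algorithm which sees training and test inputs only through the frozen feature map $x\mapsto P_Mx$. Such an algorithm is $M$-equivariant, so $\mathcal E_M\le\mathcal E_M^{\rm fr}$. For small samples the reverse inequality nearly holds.

**Theorem 4.** *If $\dim M\le d/2$ and $m\ge1$, then*
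$$\mathcal E_M(m)\ \ge\ \mathcal E_M^{\rm fr}\big(\lfloor(1+\epsilon)m\rfloor\big)-C\sqrt{\frac{m}{\epsilon d}} .$$

The subspace constructed for Theorem 1 either has dimension at most $d/4$ or equals $\mathbb R^d$, in which case $\mathcal E_M=\mathcal E_M^{\rm fr}$. Hence, when $m\ll d$, every equivariant meta-algorithm is matched by a frozen linear representation of dimension $O(nT/d)$ followed by a suitable task-specific learner. This is the architecture of Maurer et al. (2016), with unrestricted predictors on top.

Symmetries of the environment can force the subspace to be trivial.

**Theorem 5.** *Let $\eta$ be invariant under a closed subgroup $\Gamma\subseteq G$. Suppose that every nonzero $\Gamma$-invariant subspace of $\mathbb R^d$ has dimension at least $K$. If $nT\le c\,\epsilon^9Kd$, then Theorem 1 holds with $M=\{0\}$. If $nT\le c(\alpha\epsilon)^3Kd$, then Theorem 2 holds with $M=\{0\}$.*

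### 3.1 The Phase Diagram for Half-spaces

Let $u_1,\dots,u_K$ be an orthonormal basis of a subspace $M_0$, where $K\le d/2$ or $K=d$. Consider tasks
$$f_\mu(x)=g_\mu\big(\langle u_1,x\rangle,\dots,\langle u_K,x\rangle\big)$$
which satisfy (1), and suppose that the law of $g_\mu$ is invariant under permutations and sign changes of the arguments. This covers half-spaces whose normals are uniform on the unit sphere of $M_0$. It also covers two-layer networks with atoms $u_k$, an odd activation, and independent, identically distributed, symmetric output weights.

Let $\Gamma$ consist of the rotations which permute the vectors $\pm u_k$. It acts irreducibly on $M_0$, and on $M_0^\perp$ when $K<d$, so Theorem 5 applies. Every task is $G_{M_0}$-invariant, so $\mathcal E_{M_0}=\mathcal E_{\mathbb R^d}$. For all $n$ we obtain
$$
\begin{aligned}
nT\le c\,\epsilon^9Kd
&\quad\Longrightarrow\quad
\mathcal E_{n,T}(n)\ge\mathcal E_{\{0\}}\big(\lfloor(1+\epsilon)n\rfloor\big)-\epsilon,\\
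nT\ge C\epsilon^{-3}Kd\ln(2LnT)
&\quad\Longrightarrow\quad
\mathcal E_{n,T}(n)\le\mathcal E_{\mathbb R^d}\big(\lfloor(1-\epsilon)n\rfloor\big)+\epsilon .
\end{aligned}
$$
The passage from independent learning to oracle performance therefore occurs at $T\asymp Kd/n$, up to a logarithm.

For half-spaces this replaces the sufficient condition $T\gg K^2d$ of Maurer et al. (2016). In that case the sufficiency of the smaller order, for $n\gg K$, also follows from the VC bounds of Aliakbarpour et al. (2024). The first implication adds that, below the threshold, no equivariant method improves appreciably on the best ITL, even when $n>d$.

The case $K=d$ includes sparse half-spaces with random supports and signs. These are easy in the right coordinates. Yet an equivariant method gains essentially nothing from earlier tasks until it has seen order $d^2$ examples in total.

## 4. Proofs of the Main Theorems

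We first express risks in terms of information about a random rotation. We then prove the mixing inequality, and use it to show that old and new data are nearly independent once the image of a small subspace is known.

### 4.1 Tools

Let $\mu\sim\eta$ be the new task and $Z_1,Z_2,\dots$ its examples. Let $V$ be Haar distributed on $G$ and independent of all tasks and examples. Put
$$W=V\bar{\mathbf Z},\qquad Z_i'=VZ_i,\qquad V_M=VP_M .$$
Using a Borel section of $G/G_M$, we can write
$$V=V_0U, \tag{3}$$
where $V_0$ is a function of $V_M$, and $U$ is Haar distributed on $G_M$ and independent of $V_M$.

Mutual information is measured in nats. The rotated inputs are independent of $V$ and of the tasks, and each label has entropy less than one. Hence any $k$ rotated examples carry at most $k$ nats about $V$. In particular $I(V;W)\le nT$.

For a function $S$ of $(V,W)$, let $B(S,m)$ be the Bayes risk of predicting the label of $Z'_{m+1}$ from its input, from $S$, and from $Z'_{\le m}$.

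**Lemma 6.**

(i) $\mathcal E_{n,T}(m)=B(W,m)$ *and* $\mathcal E_M(m)=B(V_M,m)$.

(ii) $\mathcal R_{n,T}(m)=I(V,\mu;Z'_{\le m}\mid W)$ *and* $\mathcal R_M(m)=I(V,\mu;Z'_{\le m}\mid V_M)$.

(iii) $B(S,m)$ *is nonincreasing in $m$, and*
$$0\le B(S,m)-B((S,S'),m)\le\sqrt{\tfrac12 I(S';Z'_{m+1}\mid S,Z'_{\le m})}.$$

*Proof.* (i) An equivariant meta-algorithm has the same risk on rotated data, so its risk is at least $B(W,m)$. Conversely, any rule becomes equivariant if it is preceded by a private Haar rotation of all inputs. Its risk is then its risk on the rotated data. This proves the first identity. By (3), a learner who knows $V_M$ can undo $V_0$ and is left with the data $UZ_i$. The same argument for $G_M$ gives the second identity.

(ii) The same symmetrization applies. The Bayes regret is the stated mutual information by the chain rule, since each new input is independent of $V$, $\mu$ and the past.

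(iii) Examples and side information can be ignored, which gives both monotonicity statements. For the upper bound, run a rule for $(S,S')$ with $S'$ replaced by a copy which is conditionally independent given $(S,Z'_{\le m})$. The risk changes by at most a total variation distance, and Pinsker's inequality applies. ∎

The next lemma is a greedy conditioning argument, of the kind used for coordinates by Göös et al. (2016).

**Lemma 7.** *Let $I(V;S)<\infty$, let $s>0$, and let $M_0$ be a subspace. There is $M\supseteq M_0$ such that*
$$I(V_M;S\mid V_{M_0})\ge s(\dim M-\dim M_0)
\quad\text{and}\quad
I(V_E;S\mid V_M)\le s\dim E\ \text{ for all }E\perp M.$$

*Proof.* Start with $M=M_0$. While some $E$ violates the second property, replace $M$ by $M\oplus E$. The chain rule preserves the first property, and there are at most $d$ steps. ∎

We need two standard analytic facts.

*Heat flow.* Give the space $\mathfrak{so}(p)$ of skew matrices the norm $|A|^2=\frac12\|A\|_{HS}^2$. The matrices $e_i\wedge e_j=e_ie_j^\top-e_je_i^\top$, $i<j$, form an orthonormal basis. On $SO(p)$ put $\partial_A\phi(U)=\frac{d}{dt}\phi(e^{tA}U)|_{t=0}$, and let $\Delta$ be the sum of $\partial_A^2$ over an orthonormal basis.

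Let $\rho$ be a probability density with respect to Haar measure, with $\operatorname{Ent}\rho=\int\rho\ln\rho<\infty$. For $\tau>0$ the density $\rho_\tau=e^{\tau\Delta}\rho$ is smooth and positive. Its Fisher information is the quadratic form $J_\tau(A)=\int(\partial_A\rho_\tau)^2/\rho_\tau$. We have
$$\operatorname{Ent}\rho=\int_0^\infty\operatorname{tr}J_\tau\,d\tau,
\qquad
\tau\operatorname{tr}J_\tau\le\operatorname{Ent}\rho. \tag{4}$$
The identity is de Bruijn's (Bakry et al., 2014). The inequality holds because $\operatorname{tr}J_\tau$ is nonincreasing in $\tau$: the trace is convex in the density and translation invariant, and the heat flow averages translates.

*Transport* (Talagrand, 1996). Any law $\nu$ on $\mathbb R^p$ can be coupled with the standard Gaussian law $\gamma_p$ so that the expected squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma_p)$.

### 4.2 A Mixing Inequality for the Rotation Group

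Let $U$ be Haar distributed on $SO(p)$, $p\ge2$, and let $S$ be a random element with
$$I(U;S)\le D,\qquad I(UP_E;S)\le s\dim E\quad\text{for every subspace }E\subseteq\mathbb R^p. \tag{5}$$

**Theorem 8.** *Assume (5). Let $\pi$ be any continuous orthogonal representation of $SO(p)$ on a separable Hilbert space, and let $f$ be orthogonal to the invariant vectors. Then*
$$\mathbb E\,\big\|\mathbb E[\pi(U)f\mid S]\big\|^2\le C\,\frac{s+\sqrt D}{p}\,\|f\|^2 .$$

The first lemma reduces an arbitrary representation to the adjoint one. The second treats the adjoint representation.

**Lemma 9.** *Let $\pi$ be irreducible and nontrivial, and let $\|f\|=1$. There are unit vectors $\xi_j\in\mathfrak{so}(p)$ and weights $\omega_j\ge0$ with sum one, depending only on $\pi$ and $f$, with the following property. For every density $\rho$ of finite entropy and every integer $k\ge0$, there is a subspace $N\subseteq\mathfrak{so}(p)$ of dimension at most $k$ such that*
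$$\Big\|\int\pi(U)f\,\rho(U)\,dU\Big\|^2
\le\frac{6\operatorname{Ent}\rho}{k+1}
+\sum_j\omega_j\int\big|P_N(U\xi_jU^\top)\big|^2\rho(U)\,dU .$$

*Proof.* Write $\pi(A)$ for the derived representation. By Schur's lemma there is $\kappa>0$ with $\sum_i\pi(A_i)^2=-\kappa I$ for every orthonormal basis $(A_i)$. Thus $\sum_i\|\pi(A_i)h\|^2=\kappa\|h\|^2$ for every vector $h$. Diagonalizing a quadratic form, we can write
$$\|\pi(A)f\|^2=\kappa\sum_j\omega_j\langle A,\xi_j\rangle^2,$$
with $\xi_j$ and $\omega_j$ as in the statement.

Let $g=\int\pi(U)f\,\rho\,dU$ and $\tau=1/(2\kappa)$. Let $A_1,A_2,\dots$ be an orthonormal eigenbasis of $J_\tau$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $N$ be the span of the $A_i$ with $i\le k$. We split $\kappa\|g\|^2=\sum_i\|\pi(A_i)g\|^2$ at $i=k$.

*Terms with $i>k$.* The function $U\mapsto\pi(U)f$ is an eigenfunction of $\Delta$ with eigenvalue $-\kappa$. Hence $\int\pi(U)f\,\rho_\tau=e^{-1/2}g$. Integration by parts gives
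$$e^{-1/2}\pi(A_i)g=-\int\pi(U)f\ \frac{\partial_{A_i}\rho_\tau}{\rho_\tau}\ \rho_\tau\,dU .$$
The functions $\partial_{A_i}\rho_\tau/\rho_\tau$ are orthogonal in $L^2(\rho_\tau)$ and have squared norms $\lambda_i$. Apply Bessel's inequality to each coordinate of $\pi(U)f$ and use (4). This yields
$$\sum_{i>k}\|\pi(A_i)g\|^2\le e\,\frac{\operatorname{tr}J_\tau}{k+1}\le\frac{2e\kappa\operatorname{Ent}\rho}{k+1}.$$

*Terms with $i\le k$.* We have $\pi(A)\pi(U)=\pi(U)\pi(U^\top AU)$. By Jensen's inequality,
$$\|\pi(A_i)g\|^2\le\int\|\pi(U^\top A_iU)f\|^2\rho\,dU
=\kappa\sum_j\omega_j\int\langle A_i,U\xi_jU^\top\rangle^2\rho\,dU .$$
Sum over $i\le k$, add the two estimates, and divide by $\kappa$. ∎

**Lemma 10.** *Assume (5). Let $N\subseteq\mathfrak{so}(p)$ be a subspace depending measurably on $S$, with $\dim N\le k$ for some $k\ge1$. For every fixed $\xi\in\mathfrak{so}(p)$ with $|\xi|\le1$,*
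$$\mathbb E\,\big|P_N(U\xi U^\top)\big|^2\le C\Big(\frac sp+\frac k{p^2}\Big).$$

*Proof.* The left side is at most one, so we may assume $p\ge3$. A skew matrix is an orthogonal sum of $2\times2$ blocks. It is therefore a sum of two skew matrices of rank at most $p/2+1$, neither of larger norm. By the triangle inequality we may assume that $\xi$ has rank $q\le p/2+1$. In particular $q<p$.

Choose an orthonormal basis $e_1,\dots,e_q$ of the range of $\xi$, and regard $\xi$ as a $q\times q$ matrix, in such a way that
$$\xi\xi^\top=\operatorname{diag}(b_1^2,\dots,b_q^2),\qquad b_1^2\ge\dots\ge b_q^2,\qquad\sum_ib_i^2\le2 .$$
Let $U_q$ have columns $Ue_1,\dots,Ue_q$. The matrix to be studied is $U_q\xi U_q^\top$.

*Step 1: passing to a Gaussian matrix.* We use the Gram–Schmidt coupling, which also underlies the work of Ellis et al. (2024). Let $\Theta$ be an upper triangular $q\times q$ matrix, independent of $(U,S)$. Its entries are independent, standard normal above the diagonal, and $\Theta_{ii}\sim\chi_{p-i+1}$. By the Bartlett decomposition, $\Phi=U_q\Theta$ is a standard Gaussian $p\times q$ matrix.

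The matrix $\Lambda=\mathbb E\Theta$ is diagonal, and $\Lambda_{ii}^2\ge(p-i+1)/2\ge p/4$. Put $\zeta=\Lambda^{-1}\xi\Lambda^{-1}$. It is skew, and $\|\zeta\|_{HS}^2\le32/p^2$. The columns of $\Theta$ are independent and $\zeta$ has zero diagonal, so $\mathbb E[\Theta\zeta\Theta^\top]=\Lambda\zeta\Lambda=\xi$. Hence $\mathbb E[\Phi\zeta\Phi^\top\mid U,S]=U_q\xi U_q^\top$. By Jensen's inequality it suffices to bound $\mathbb E|P_N(\Phi\zeta\Phi^\top)|^2$.

*Step 2: decoupling from $S$.* Denote the columns of $\Phi$ by $\Phi_i$, and put
$$h_i=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\Phi_i\mid S,\Phi_{<i})\,\big\|\,\gamma_p\big).$$
The first $j$ columns depend only on $\Theta$ and $Ue_1,\dots,Ue_j$. By (5),
$$\sum_{i\le j}h_i=I(\Phi_{\le j};S)\le sj .$$
Since the $b_i^2$ decrease, summation by parts gives $\sum_ib_i^2h_i\le2s$.

Given $S$, apply the transport inequality to one column after another. This produces a standard Gaussian matrix $\Phi'$, independent of $S$, with $\mathbb E\|\Phi_i-\Phi'_i\|^2\le2h_i$. Therefore
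$$\mathbb E\|(\Phi-\Phi')\zeta\|_{HS}^2
\le\frac{16}{p^2}\sum_ib_i^2\,\mathbb E\|\Phi_i-\Phi_i'\|^2
\le\frac{64s}{p^2}.$$

Let $\Xi=\|\Phi\|+\|\Phi'\|$. Then
$$\|\Phi\zeta\Phi^\top-\Phi'\zeta\Phi'^\top\|_{HS}
\le\Xi\,\|(\Phi-\Phi')\zeta\|_{HS}
\le\Xi^2\|\zeta\|_{HS}.$$
The standard bound $\Pr\{\|\Phi\|>2\sqrt p+u\}\le e^{-u^2/2}$ implies $\mathbb E[\Xi^4\mathbf 1\{\Xi>6\sqrt p\}]\le Cp^2e^{-p/4}\le C$. Splitting according to whether $\Xi\le6\sqrt p$, we obtain
$$\mathbb E\|\Phi\zeta\Phi^\top-\Phi'\zeta\Phi'^\top\|_{HS}^2\le C\Big(\frac sp+\frac1{p^2}\Big).$$

*Step 3: the independent term.* The entries of $\Phi'\zeta\Phi'^\top$ above the diagonal are centered and uncorrelated, with variance $\|\zeta\|_{HS}^2$. They are independent of $N$. Hence $\mathbb E|P_N(\Phi'\zeta\Phi'^\top)|^2\le32k/p^2$. Together with Step 2, this proves the lemma. ∎

*Proof of Theorem 8.* By the Peter–Weyl theorem, $\pi$ is an orthogonal sum of irreducible representations. Both sides of the claim add over the components, so we may assume the setting of Lemma 9.

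Apply that lemma to the conditional density $\rho$ of $U$ given $S$, with $k=\lfloor p\sqrt D\rfloor$ and eigenvectors chosen measurably. Now take expectations. Since $\mathbb E\operatorname{Ent}\rho=I(U;S)\le D$, the first term contributes at most $6\sqrt D/p$. The second term vanishes if $k=0$. Otherwise it is at most $C(s+\sqrt D)/p$ by Lemma 10, because the $\xi_j$ and $\omega_j$ do not depend on $S$. ∎

### 4.3 Proof of the Lower Bounds

We first apply Theorem 8 to a single example.

**Lemma 11.** *Let $\dim M\le d/2$. Let $U$ be Haar distributed on $G_M\cong SO(M^\perp)$, and let $(U,S)$ satisfy (5). Let $Z\sim\mu$ be independent of $(U,S)$, where $\mu$ is a fixed task. Let $\nu$ be the law of $UZ$, and put $\chi^2=\int(d\mu/d\nu-1)^2d\nu$. Then*
$$\chi^2\le1\qquad\text{and}\qquad I(UZ;S)\le C\,\frac{s+\sqrt D}{d}\,\chi^2 .$$
*If both labels have conditional probability at least $\alpha$, then also $\mathrm{KL}(\mu\|\nu)\ge\alpha\chi^2/2$.*

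*Proof.* With respect to the product of $\sigma$ and the uniform law on labels, $\mu$ has density $w=1+yf_\mu(x)\in[0,2]$. The density $\bar w$ of $\nu$ is the $G_M$-average of $w$. Invariant functions have the same integral against $w$ as against $\bar w$. Hence $w=0$ almost everywhere on $\{\bar w=0\}$, and $r=d\mu/d\nu=w/\bar w$ exists. For the same reason,
$$\int r^2d\nu\le2\int_{\bar w>0}\frac w{\bar w}\le2,$$
and $r-1$ is orthogonal to the invariant functions in $L^2(\nu)$. In particular $\chi^2\le1$.

Let $\pi(U)h=h\circ U^{-1}$ on $L^2(\nu)$. Given $S$, the law of $UZ$ has density $\mathbb E[\pi(U)r\mid S]$ with respect to $\nu$. Relative entropy is at most the chi-squared divergence, so
$$I(UZ;S)\le\mathbb E\big\|\mathbb E[\pi(U)(r-1)\mid S]\big\|^2 .$$
Theorem 8 gives the second claim.

Under the noise condition, $r\le1/\alpha$. On $[0,1/\alpha]$ we have $t\ln t-t+1\ge\alpha(t-1)^2/2$, which gives the last claim. ∎

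The next theorem says that, once $V_M$ is known, the old data say little about a new sample of any size.

**Theorem 12.** *Let $0<\theta\le1/4$ and $\dim M\le d/4$, and suppose that*
$$I(V_E;W\mid V_M)\le\theta^3d\,\dim E\qquad\text{for all }E\perp M. \tag{6}$$
*Fix the new task $\mu$ and any $m$, and put $W'=Z'_{\le m}$. Then:*

(i) $I(W;W'\mid V_M)\le C\theta m$.

(ii) *If both labels have conditional probability at least $\alpha$ and $\theta\le c\alpha$, then*
$$I(W;W'\mid V_M)\le\frac{C\theta}{\alpha}\,I(V;W'\mid V_M).$$

*Proof.* Put $D'=I(V;W'\mid V_M)\le m$. Taking $E=M^\perp$ in (6) gives $I(V;W\mid V_M)\le\theta^3d^2$. Since $W$ and $W'$ are independent given $V$,
$$I(W;W'\mid V_M)\le\theta^3d^2,\qquad I(V;W'\mid V_M,W)\le D'. \tag{7}$$
If $D'>\theta^2d^2$, the first bound is at most $\theta D'$, and both claims hold. Assume from now on that $D'\le\theta^2d^2$.

*The directions of the new task.* Apply Lemma 7 to $S=(W,W')$, starting from $M$, with $s=2\theta d$. Write the resulting subspace as $M'=M\oplus E$. By (6) and (7),
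$$2\theta d\,\dim E\le I(V_E;W,W'\mid V_M)\le\theta^3d\,\dim E+D' .$$
Hence $\dim E\le D'/(\theta d)\le d/4$, and $\dim M'\le d/2$. Using (6) again,
$$I(V_E;W\mid V_M)\le\theta^2D'. \tag{8}$$

*The remaining directions.* Factor $V=V_0U$ as in (3), now for $M'$. Let $S_i=(V_{M'},W,Z'_{<i})$. For $F\perp M'$, the independence of $U$ and $V_{M'}$ gives
$$I(UP_F;S_i)\le I(V_F;W,W'\mid V_{M'})\le2\theta d\,\dim F .$$
Similarly $I(U;S_i)\le I(V;W,W'\mid V_M)\le2\theta^2d^2$. Lemma 11, applied for $M'$, yields
$$I(Z_i';W,Z'_{<i}\mid V_{M'})=I(UZ_i;S_i)\le C_1\theta\chi^2, \tag{9}$$
where $C_1$ is universal.

By the chain rule, (8) and (9),
$$I(W;W'\mid V_M)\le I(W;V_E\mid V_M)+\sum_{i=1}^mI(W;Z_i'\mid V_{M'},Z'_{<i})
\le\theta^2D'+C_1\theta m\chi^2 . \tag{10}$$
Since $D'\le m$ and $\chi^2\le1$, this proves (i).

For (ii), the $Z_i'$ are independent given $V$, and $I(V;Z_i'\mid V_{M'})=\mathrm{KL}(\mu\|\nu)$. By Lemma 11 and (9),
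$$D'\ge I(V;W'\mid V_{M'})
=\sum_{i=1}^m\Big(\mathrm{KL}(\mu\|\nu)-I(Z_i';Z'_{<i}\mid V_{M'})\Big)
\ge m\chi^2\Big(\frac\alpha2-C_1\theta\Big).$$
If $\theta\le\alpha/(4C_1)$, then $m\chi^2\le4D'/\alpha$. Substitution in (10) proves (ii). ∎

*Choice of the subspace.* Given $\theta$, apply Lemma 7 with $M_0=\{0\}$, $S=W$ and $s=\theta^3d$. The result satisfies (6) and has dimension at most $nT/(\theta^3d)$. If its dimension exceeds $d/4$, replace it by $\mathbb R^d$, for which the conclusions of Theorem 12 are trivial. In either case
$$\dim M\le\frac{4nT}{\theta^3d},$$
and $M$ depends on neither $\mu$ nor $m$. When $\mu\sim\eta$ is random, it is independent of $(V,W)$, so
$$I(W;Z'_{\le m}\mid V_M)\le I(W;Z'_{\le m}\mid V_M,\mu). \tag{11}$$

*Proof of Theorem 1.* Let $m'=\lfloor(1+\epsilon)m\rfloor$. By (11) and Theorem 12(i),
$$\sum_{i=0}^{m'}I(W;Z'_{i+1}\mid V_M,Z'_{\le i})\le C\theta(m'+1).$$
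The interval $[m,m']$ contains at least $\epsilon(m'+1)/2$ integers. For one of them, say $i$, the summand is at most $2C\theta/\epsilon$. By Lemma 6,
$$\mathcal E_{n,T}(m)\ge B((W,V_M),i)\ge B(V_M,i)-\sqrt{C\theta/\epsilon}\ge\mathcal E_M(m')-\sqrt{C\theta/\epsilon}.$$
Take $\theta=c\epsilon^3$. ∎

*Proof of Theorem 2.* Take $\theta=c\alpha\epsilon$ and $W'=Z'_{\le m}$. By (11), Theorem 12(ii) and Lemma 6,
$$I(W;W'\mid V_M)\le\epsilon\,I(V;W'\mid V_M,\mu)\le\epsilon\,\mathcal R_M(m).$$
Now $V_M$ is a function of $V$, and $W$ and $W'$ are independent given $(V,\mu)$. Therefore
$$\mathcal R_{n,T}(m)\ge I(V,\mu;W'\mid W,V_M)=\mathcal R_M(m)-I(W;W'\mid V_M)\ge(1-\epsilon)\mathcal R_M(m).$$
∎

### 4.4 Proof of the Upper Bounds

*Proof of Theorem 3.* Let $K=\dim M$. If $K=0$, it suffices to ignore the training tasks, so assume $K\ge1$. Let $W_1,\dots,W_T$ be the rotated training samples, put $W_{T+1}=Z'_{\le n}$, and let $\bar n=n(T+1)$. We first show that
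$$I(V_M;W_{\le T+1})\le\Psi, \tag{12}$$
by a covering argument in the manner of Yang and Barron (1999).

Put $\delta=1/(6L\bar n^2)$. The possible values of $V_M$ lie in the unit ball of a normed space of dimension $Kd$. They therefore contain a $\delta$-net, in operator norm, of size at most $(3/\delta)^{Kd}$. Let $Q$ be a point of the net nearest to $V_M$. Put
$$H=QV_M^\top+(I-QQ^\top)(I-V_MV_M^\top).$$
Then $\|H-I\|\le3\delta$, $HV_M=Q$ and $H^\top HV_M=V_M$. The orthogonal polar factor $O$ of $H$ is thus a rotation with $OV_M=Q$ and $\|O-I\|\le6\delta$.

Given $V_M$, the rotation $OV$ is uniform on the coset determined by $Q$. Hence $OV$ and $V_M$ are independent given $Q$.

Keep the rotated inputs, and generate a second vector of labels from the tasks rotated by $OV$ instead of $V$. By (1), the two label vectors can be coupled so that they differ with probability at most $3L\delta\bar n\le1/\bar n$. By Fano's inequality, the first has conditional entropy at most $2\ln2$ given the second. Given $Q$, the inputs and the second vector are independent of $V_M$. So the left side of (12) is at most $Kd\ln(3/\delta)+2\ln2\le\Psi$.

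By the chain rule and exchangeability of the tasks, some $t\le T$ satisfies
$$I(V_M;Z'_{\le n}\mid W_{\le t})\le\Psi/T .$$
A meta-algorithm may use only the first $t$ tasks. Hence
$$\mathcal R_{n,T}(n)\le I(V_M;Z'_{\le n}\mid W_{\le t})+I(V,\mu;Z'_{\le n}\mid W_{\le t},V_M)\le\frac\Psi T+\mathcal R_M(n).$$

There are at least $\epsilon n$ integers $i$ with $\lfloor(1-\epsilon)n\rfloor\le i<n$. For one of them, $I(V_M;Z'_{i+1}\mid W_{\le t},Z'_{\le i})\le\Psi/(\epsilon nT)$. By Lemma 6,
$$\mathcal E_{n,T}(n)\le B(W_{\le t},i)\le B(V_M,i)+\sqrt{\frac{\Psi}{\epsilon nT}}.$$
Monotonicity in $i$ completes the proof. ∎

### 4.5 Proofs for Subspace Learning

*Proof of Theorem 4.* Let $m'=\lfloor(1+\epsilon)m\rfloor$ and $k=m'+1\le3m$. Let $\mathbb P$ be the law of $(UZ_1,\dots,UZ_k)$, where $U$ is Haar distributed on $G_M$. Let $\mathbb Q$ be the law obtained by using an independent copy of $U$ for each example.

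The Bayes risk after $i$ examples under $\mathbb P$ is $\mathcal E_M(i)$. Under $\mathbb Q$ it is $\mathcal E^{\rm fr}_M(i)$, because the directions of the inputs within $M^\perp$ are then independent noise.

For fixed $\mu$, the relative entropy between the two laws is $\sum_iI(UZ_i;UZ_{<i})$. By Lemma 11 with $s=D=k$, this is at most $Ck^2/d$. By convexity, $\mathrm{KL}(\mathbb P\|\mathbb Q)\le Ck^2/d$.

As in the proof of Theorem 1, there is therefore $i\in[m,m']$ for which the conditional laws of example $i+1$ given the past have $\mathbb P$-expected relative entropy at most $Cm/(\epsilon d)$. By Pinsker's inequality, their conditional Bayes risks differ on average by at most $C\sqrt{m/(\epsilon d)}$.

The conditional law under $\mathbb Q$ depends only on the projected inputs and the labels. These have the same distribution under $\mathbb P$ and $\mathbb Q$. Hence $\mathcal E_M(i)\ge\mathcal E_M^{\rm fr}(i)-C\sqrt{m/(\epsilon d)}$. Both curves are nonincreasing, and the claim follows. ∎

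*Proof of Theorem 5.* It suffices to show that, for every subspace $E$,
$$I(V_E;W)\le\frac{2nT}{K}\dim E. \tag{13}$$
Then (6) holds with $M=\{0\}$ whenever $nT\le\theta^3Kd/2$, and the proofs of Theorems 1 and 2 apply.

We use the heat flow proof of entropy subadditivity (Carlen et al., 2004; Barthe et al., 2011). Let $\rho$ be a density on $G$ of finite entropy. Define $J_\tau$ with derivatives along $Ve^{tA}$ instead of $e^{tA}V$; this does not change its trace. Define a positive semidefinite matrix $\Sigma_\rho$ by
$$\langle\Sigma_\rho u,u\rangle=\int_0^\infty\sum_{j=1}^dJ_\tau(u\wedge e_j)\,d\tau .$$
It does not depend on the orthonormal basis $(e_j)$, and $\operatorname{tr}\Sigma_\rho=2\operatorname{Ent}\rho$ by (4).

Let $\rho^E$ be the average of $\rho$ over right translations by $G_E$. This averaging commutes with the heat flow. The Fisher information of $\rho^E_\tau$ vanishes on $\mathfrak{so}(E^\perp)$. Its trace over the orthogonal complement of $\mathfrak{so}(E^\perp)$ is at most that of $\rho_\tau$, because this partial trace is convex in the density and invariant under right translation by $G_E$. Using a basis adapted to $E$ and integrating in $\tau$ gives
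$$\operatorname{Ent}\rho^E\le\operatorname{tr}(P_E\Sigma_\rho).$$

Apply this to the conditional density of $V$ given $W$, and put $\Sigma=\mathbb E\Sigma_\rho$. Then $I(V_E;W)\le\operatorname{tr}(P_E\Sigma)$ and $\operatorname{tr}\Sigma\le2nT$.

For $\gamma\in\Gamma$, the invariance of $\eta$ implies that $(V\gamma,W)$ has the same law as $(V,W)$. Thus $I(V_{\gamma E};W)=I(V_E;W)$. Averaging over $\Gamma$ gives
$$I(V_E;W)\le2nT\,\Big\|\int_\Gamma P_{\gamma E}\,d\gamma\Big\| .$$
The averaged projection has trace $\dim E$ and commutes with $\Gamma$, so each of its eigenspaces has dimension at least $K$. Its norm is at most $\dim E/K$, which proves (13). ∎

## 5. Conclusion

For isotropic inputs, a shared subspace accounts for the entire advantage of equivariant learning-to-learn over the best equivariant independent learning, whatever the environment. Each dimension of the subspace costs about $d$ examples, pooled over the tasks. Three matters remain open.

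- *Anisotropic inputs.* Unlabelled inputs then carry information about the orientation, and our bounds do not apply. The price of a direction should depend on the covariance spectrum.
- *Algorithms.* Theorem 3 uses a Bayes procedure which knows the environment up to rotation. It does not address running time, or the cost of learning rotation invariant features of the environment. The lower bounds are not subject to this restriction.
- *Accuracy.* We have not optimized the powers of $\epsilon$, and we do not know whether Theorem 2 holds for noiseless labels.

## References

E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

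F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*, 2011.

J. Baxter. A Bayesian/information theoretic model of learning to learn via multiple task sampling. *Machine Learning*, 28, 1997.

J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

E. Carlen, E. Lieb and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *Journal of Geometric Analysis*, 14, 2004.

M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113, 2002.

S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.

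D. Ellis, G. Kindler, N. Lifshitz and D. Minzer. Product mixing in compact Lie groups. arXiv:2401.15456, 2024.

M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45, 2016.

Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.

A. Maurer and M. Pontil. A uniform lower error bound for half-space learning. *ALT*, 2008.

A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. *Journal of Machine Learning Research*, 17, 2016.

A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

N. Tripuraneni, M. Jordan and C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.

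Z. Wang and L. Wu. Theoretical analysis of inductive biases in deep convolutional networks. arXiv:2305.08404, 2023.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.
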